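\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tay}{\mathsf{T}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\Exp}{Exp}

\title{Exponential mapping and parallel translation on\\ fixed-rank manifolds have no closed form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization on low-rank manifolds relies on retraction and vector transport, because no formula is known there for the exponential mapping or the parallel translation. This paper proves that none exists. On the embedded manifold of $m\times n$ matrices of rank $r$, and on its symmetric and positive semidefinite counterparts, the geodesics have a closed form if and only if $r=1$ or $r=\min(m,n)$. In every other case, for almost every initial condition, not one entry of the geodesic can be obtained from finitely many algebraic operations, quadratures, first-order differential equations, linear differential systems and completely integrable systems. We obtain the corresponding classification for the Tucker, tensor train and hierarchical Tucker manifolds. The proof shows that continuing the geodesics in complex time generates more transformations than any closed form allows.
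\end{abstract}

\section{Introduction}

Let $\M$ be a manifold of matrices or tensors of fixed rank, equipped with the Frobenius inner product \cite{AMS}. Low-rank matrix and tensor completion \cite{Van13,KSV} ask for the minimum of a finite sum on such a manifold:
\begin{equation}\label{eq:sum}
\min_{X\in\M}\ \frac1N\sum_{i=1}^N f_i(X).
\end{equation}

{\it Riemannian SVRG} \cite{ZRS} treats (\ref{eq:sum}) by moving along geodesics and comparing stochastic gradients through {\it parallel translation}. Kasai, Sato and Mishra \cite{KSM} built their stochastic quasi-Newton method on {\it retraction} and {\it vector transport} instead. This costs extra hypotheses on the transport and extra constants in the rates. One of their main reasons is that the Stiefel and fixed-rank manifolds lack a closed form for parallel translation. That described the state of knowledge at the time, and it left open whether such formulas exist.

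On the Stiefel manifold they do. Its geodesics are given by matrix exponentials \cite{EAS}, and Nguyen and Sommer \cite{NS} expressed parallel translation along them by an exponential action. The remaining difficulty there is the two-point problem; see Wang and Lim \cite{WL} for an impossibility result. On fixed-rank manifolds, even the initial value problem has been open. The geodesic equations are known \cite{VAV09,AO,FL}, but they have been solved only in rank one \cite{VAV09,SVV}. This gap has motivated many retractions \cite{AO}, and also changes of the metric \cite{VAV13}.

A useful impossibility theorem has to allow many kinds of formulas. The theories of Ziglin \cite{Zig} and of Morales-Ruiz and Ramis \cite{MR} obstruct complete integrability. They leave open a solution by hypergeometric functions, by matrix Riccati equations, or by any other reduction to linear differential equations. Excluding these is a problem of {\it irreducibility}. It was solved for the first Painlev\'e equation in \cite{Nis,Ume90}, and Jaoui \cite{Jao} studied related questions for geodesic flows of negative curvature. To our knowledge, no result of either kind was known for the fixed-rank manifolds.

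The contributions of this paper are three-fold.
(i) We determine all sizes and ranks for which the exponential mapping and the parallel translation of fixed-rank matrices have a closed form. In the negative cases we prove irreducibility, for each entry of almost every geodesic.
(ii) We classify in the same way all tensor formats defined by a tree.
(iii) We show that parallel translation cannot be obtained by quadratures even along a straight line.

The proof has two specific features.
(i) It uses a limit in which all singular values but one are large. There, the effect of continuing a geodesic around a loop in complex time is computed by a single residue.
(ii) It compares two rates of growth. The jets of order $N$ of these continuations fill a set whose dimension is quadratic in $N$, whereas one step of a closed form allows only linear growth.
The comparison of growth rates comes from Casale's work on the first Painlev\'e equation \cite{Cas}. Cantat and Loray \cite{CL} used nonlinear monodromy to prove irreducibility, and Casale and Davy \cite{CD} used degenerations. We prove the versions of these ideas that we need, in arbitrary dimension.

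Section 2 describes the manifolds and defines closed forms. Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

\section{Fixed-rank manifolds and closed forms}

\subsection{Geodesics and parallel translation}\label{sec:geo}

\noindent{\bf Fixed-rank matrices:}
In the {\it general case}, $\M$ is the set of real $m\times n$ matrices of rank $r\ge1$. In the {\it symmetric case}, $m=n$ and $\M$ is the set of symmetric matrices of rank $r$. The positive semidefinite matrices of rank $r$ form an open subset of the latter. In both cases, a matrix $\Lambda$ of the ambient space is normal to $\M$ at $X$ if and only if $X^\top\Lambda=0$ and $\Lambda X^\top=0$. A curve $X(t)$ in $\M$ is therefore a geodesic if and only if
\begin{equation}\label{eq:geo}
X^\top\ddot X=0,\qquad \ddot XX^\top=0 .
\end{equation}
We write $X(t)=\Exp_{X_0}(t\xi)$ when $X(0)=X_0$ and $\dot X(0)=\xi$. A tangent field $\Delta(t)$ is parallel if $\dot\Delta$ is normal. If $r=\min(m,n)$, then $\M$ is open in a vector space and both operations are trivial.

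\medskip\noindent{\bf Rank one:}
Write a rank-one geodesic as $W=\lambda uv^\top$ with unit vectors $u,v$. The metric is $d\lambda^2+\lambda^2(|du|^2+|dv|^2)$. The momenta $\mu=\lambda^2\dot u$ and $\nu=\lambda^2\dot v$ have constant lengths $\ell_1$ and $\ell_2$. With $\ell=(\ell_1^2+\ell_2^2)^{1/2}$, we have
\begin{equation}\label{eq:one}
\lambda(t)^2=\|W(0)+t\dot W(0)\|^2,\qquad
\vartheta(t):=\int_0^t\frac{\ell\,ds}{\lambda(s)^2},\qquad
\ddot W=\frac{2\mu\nu^\top}{\lambda^3}.
\end{equation}
If $\ell=0$, the geodesic is a line. Otherwise $u$ and $v$ turn along great circles through the angles $\ell_1\vartheta/\ell$ and $\ell_2\vartheta/\ell$. In the symmetric case $W=\lambda uu^\top$, the metric is $d\lambda^2+2\lambda^2|du|^2$, and we put $\mu=2\lambda^2\dot u$, $\ell_1=|\mu|$ and $\ell=\ell_1/\sqrt2$. Then $u$ turns through $\vartheta/\sqrt2$, and $\ddot W=\mu\mu^\top/(2\lambda^3)$. In both cases the quadratic polynomial $\lambda^2$ has discriminant $-4\ell^2$.

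Write $u=e^{\vartheta A}u(0)$ and $v=e^{\vartheta B}v(0)$ with constant skew-symmetric $A,B$. A field $e^{\vartheta A}\tilde\Delta e^{-\vartheta B}$ is parallel if and only if $d\tilde\Delta/d\vartheta$ is the projection of $\tilde\Delta B-A\tilde\Delta$ onto the initial tangent space. This system has constant coefficients. Hence both operations are elementary in rank one.

\medskip\noindent{\bf Fixed-rank tensors:}
Take a tree with a space $\R^{n_v}$ at each vertex $v$, where $n_v=1$ is allowed. Each edge $e$ divides the vertices into two groups, and so defines a matricization of the tensors in $\bigotimes_v\R^{n_v}$. Let $\M$ be the set, assumed nonempty, of tensors whose matricizations have prescribed ranks $r_e\ge1$. Stars, paths and binary trees give the Tucker, tensor train and hierarchical Tucker manifolds \cite{KSV,HRS,UV}. Choosing the nested column spaces from the leaves to a root identifies $\M$ with an open subset of a vector bundle over an iterated Grassmann bundle. Thus $\M$ is the set of real points of a smooth irreducible variety defined over $\mathbb Q$, and its rational points are dense.

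For an edge $e=\{v,v'\}$, put
\[
m_e=n_v\prod_{f\ni v,\ f\neq e}r_f,\qquad m'_e=n_{v'}\prod_{f\ni v',\ f\neq e}r_f .
\]
The constraints at the other edges force the rank at $e$ to be at most $\min(m_e,m'_e)$. If $r_e$ equals this minimum, then $\M$ is open in the manifold obtained by contracting $e$ and merging the two vertex spaces. Repeating this gives a {\it reduced format}, in which $r_e<\min(m_e,m_e')$ for every edge.

\subsection{Closed forms}\label{sec:closed}

A {\it differential field} will mean a finitely generated extension of the field $\Qb$ of algebraic numbers, together with a derivation $\delta$. For differential fields $L\subset L'$, let $\Omega_{L'/L}$ be the $L'$-vector space of differentials $df$, $f\in L'$, in which the elements of $L$ count as constants. Its dimension is the transcendence degree $\trdeg(L'/L)$. The derivation acts on it by $\delta(f\,dg)=(\delta f)\,dg+f\,d(\delta g)$.

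\begin{Def}\label{def:closed}
The extension $L\subset L'$ is {\em split} if $\Omega_{L'/L}$ is spanned by elements $\omega$ with $\delta\omega\in L'\omega$. Finitely many functions of $t$ have a {\em closed form} if, on some disc, they lie in the last field of a tower
$\Qb=L_0\subset L_1\subset\dots\subset L_s$
of split extensions of fields of meromorphic functions, with $\delta=d/dt$.
\end{Def}

This definition allows the following operations, in any order and any finite number of times.

\medskip\noindent{\bf Algebraic and first-order equations:}
Every extension of transcendence degree at most one is split. So we may adjoin any complex constant, the variable $t$, and any solution of $Q(y,\dot y)=0$, where $Q$ is a nonzero polynomial over $L$. This gives algebraic functions, integrals, exponentials, elliptic functions and the Lambert function. It therefore gives the QR, eigenvalue and singular value decompositions, and matrix exponentials and logarithms.

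\medskip\noindent{\bf Linear systems of any size:}
Let $Y$ be a fundamental matrix of $\dot Y=AY$, where $A$ has entries in $L$. The entries of $Y^{-1}dY$ span $\Omega_{L(Y)/L}$, and $\delta(Y^{-1}dY)=0$. So $L\subset L(Y)$ is split. This gives Bessel, hypergeometric and Heun functions, time-ordered exponentials, and solutions of matrix Riccati equations.

\medskip\noindent{\bf Completely integrable systems:}
Suppose that an algebraic Hamiltonian system with $d$ degrees of freedom has $d$ independent algebraic first integrals in involution. Take a solution whose initial point is generic over the field generated by all the coefficients. First adjoin these coefficients and the values of the integrals, which are constants. Then adjoin the phase coordinates. The Hamiltonian fields of the integrals form a basis of the derivations of this second extension, and they commute with $\delta$. The dual basis satisfies $\delta\omega=0$, so the extension is split. This covers Jacobi's geodesics on an ellipsoid, for example.

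\section{Irreducibility analysis}

Special geodesics, such as lines and direct sums of rank-one geodesics, are explicit in every rank. We exclude them by the following condition on the initial data.

\begin{assumption}\label{as:gen}
The entries of $X_0\in\M$ and $\xi\in T_{X_0}\M$ generate a field of transcendence degree $2\dim\M$ over $\mathbb Q$.
\end{assumption}

The assumption fails only on a countable union of proper algebraic subsets of $T\M$, so it holds almost everywhere. For an explicit matrix example, note that the last $r$ rows and columns provide coordinates on a dense open subset of $\M$. By the Lindemann--Weierstrass theorem, it suffices to give these coordinates and their velocities the values $e^{\sqrt p}$ for distinct primes $p$.

\medskip\noindent{\bf Essential properties.}
Two facts drive the proofs. First, in a split extension the derivatives of order at most $N$ of the flow, taken with respect to the new variables, have transcendence degree $O(N)$ (Lemma \ref{lem:thin}). Second, in a suitable limit the monodromy of (\ref{eq:geo}) generates, to any prescribed order, the Hamiltonian fields of
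\[
\kappa\,\alpha^a\beta^b\qquad(a\ge1,\ b\ge0),
\]
where $\kappa,\alpha,\beta$ are explicit functions and $\alpha,\beta$ are independent (Proposition \ref{prop:mono}). The $N$-jets of these fields span a space of dimension at least $(N+1)(N+2)/2$.

We begin with the classification for matrices.

\begin{Thm}[Fixed-rank matrices]\label{thm:mat}
Let $\M$ be the manifold of general or symmetric matrices of rank $r$.
\begin{enumerate}
\item[(i)] If $r=1$ or $r=\min(m,n)$, all geodesics and the parallel translations along them are elementary.
\item[(ii)] If $2\le r<\min(m,n)$ and Assumption \ref{as:gen} holds, then no entry of $X(t)=\Exp_{X_0}(t\xi)$ has a closed form on any interval. Neither does the list of singular values of $X(t)$, nor the parallel translation along $X(t)$.
\end{enumerate}
\end{Thm}

Every open subset of $T\M$ contains points satisfying Assumption \ref{as:gen}. So the theorem also excludes formulas that are claimed only for short steps, or only near one well-conditioned matrix. The last example of Section \ref{sec:closed} gives the following consequence.

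\begin{Cor}
If $2\le r<\min(m,n)$, the geodesic flow of $\M$ does not have $\dim\M$ independent algebraic first integrals in involution.
\end{Cor}

We next turn to tensors.

\begin{Thm}[Fixed-rank tensors]\label{thm:ten}
Let $\M$ be a manifold of tensors with fixed ranks on a tree, and pass to a reduced format. If every remaining edge has rank one, all geodesics are elementary. Otherwise, no geodesic satisfying Assumption \ref{as:gen} has a closed form on any interval.
\end{Thm}

Thus the rank-one formulas of \cite{SVV}, applied after grouping modes, already cover every solvable case.

Finally, parallel translation has a difficulty of its own. Along an explicit curve it solves a linear system, so it has a closed form in the wide sense of Definition \ref{def:closed}. One may ask whether it is then {\it Liouvillian}, that is, obtainable from algebraic functions, exponentials and integrals alone, as it is along Stiefel geodesics \cite{NS}.

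\begin{Thm}[Parallel translation along lines]\label{thm:line}
If $3\le r<\min(m,n)$, the manifold of $m\times n$ matrices of rank $r$ contains a straight line along which parallel translation is not Liouvillian.
\end{Thm}

\section{Conclusions}

The fixed-rank half of the statement in \cite{KSM} is now a theorem, with rank one and full rank as the only exceptions. No combination of matrix factorizations, quadratures and linear differential equations produces the exact exponential mapping or parallel translation. A method for the embedded metric must therefore integrate a nonlinear equation numerically, or use retraction and vector transport. The results concern exact formulas for this metric. They give no lower bound on the cost of numerical integration, and they do not apply to other metrics such as that of \cite{VAV13}.

\appendix
\numberwithin{equation}{section}

\section{Preliminary lemmas}

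This section isolates the property of closed forms that the geodesics will violate. Independence of fields always means algebraic independence.

\subsection{Thin extensions}

Let $F\subset F'$ be differential fields. Following \cite{Ume96}, we use the Taylor map
\[
\Tay:F'\to F'[[t]],\qquad \Tay f=\sum_{k\ge0}\frac{t^k}{k!}\,\delta^kf .
\]
It is a ring homomorphism with $\partial_t\Tay=\Tay\delta$. If $\delta$ is a vector field with flow $\Phi_t$, then $\Tay f$ is the expansion of $f\circ\Phi_t$.

Let $D_1,\dots,D_q$ be a basis of the space $\Der(F'/F)$ of derivations of $F'$ that vanish on $F$. They act on series coefficientwise. The map $D_i\Tay$ is a derivation along $\Tay$ that vanishes on $F$. Hence there are unique $m_{ij}\in F'[[t]]$, forming the identity matrix at $t=0$, such that
\begin{equation}\label{eq:chain}
D_i\Tay f=\sum_jm_{ij}\,\Tay(D_jf)\qquad(f\in F').
\end{equation}
Let $J_N(F'/F)$ be the subfield of $F'((t))$ generated by $F'$ and by all $D_{i_1}\cdots D_{i_l}\Tay f$ with $0\le l\le N$ and $f\in F'$. It does not depend on the basis.

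\begin{Def}
The extension $F\subset F'$ is {\em thin} if $\trdeg(J_N(F'/F)/\Qb)=O(N)$. A differential field is {\em reducible} if it embeds in the last field of a finite tower of thin extensions starting at $\Qb$.
\end{Def}

Let $x=(x_1,\dots,x_q)$ be a transcendence basis of $F'/F$, and take $D_j=\partial/\partial x_j$. Then $m_{ij}=D_i\Tay x_j$. By (\ref{eq:chain}), $J_N$ is generated by $F'$, $\Tay F'$ and the tuple
\begin{equation}\label{eq:jet}
\big(\partial_x^{I}\,\Tay x_j\big)_{|I|\le N,\ 1\le j\le q}.
\end{equation}
So the extension is thin if and only if (\ref{eq:jet}) lies on a closed affine variety $\mathcal V_N$ over $\Qb$ of dimension $O(N)$.

\begin{Lem}\label{lem:thin}
\begin{enumerate}
\item[(i)] A split extension is thin.
\item[(ii)] Let $F_i\subset F_i'$ be thin for $i=1,\dots,k$, and let $M$ contain every $F_i$, all inside one differential field. Then $M\subset MF_1'\cdots F_k'$ is thin.
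\item[(iii)] Let $M\subset M'$ be thin, $F\subset M$, and $F\subset F'\subset M'$. If $F'$ and $M$ are independent over $F$, then $F\subset F'$ is thin.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Choose a basis of $\Omega_{F'/F}$ with $\delta\omega_j=g_j\omega_j$. The dual basis satisfies $[D_j,\delta]=g_jD_j$. Differentiating (\ref{eq:chain}) in $t$ gives $\partial_tm_{ij}=m_{ij}\Tay g_j$, so $m_{ij}=0$ for $i\ne j$. Put $m_i=m_{ii}$, and write $[D_i,D_j]=\sum_kc_{ij}^kD_k$. Apply this identity to $\Tay f$, use (\ref{eq:chain}), and compare the coefficients of $\Tay(D_if)$. The result is
\begin{equation}\label{eq:cross}
D_jm_i=m_im_j\,\Tay c_{ij}^i-m_i\,c_{ij}^i\qquad(j\ne i).
\end{equation}
Let $A_l$ be the field generated by $F'$, $\Tay F'$ and the $D_i^km_i$ with $k<l$. We claim that
\[
D_jA_l\subset A_{l+1}\ \ \text{for all }j,\qquad D_jD_i^lm_i\in A_{l+1}\ \ \text{for }j\neq i .
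\]
For $l=0$ these follow from (\ref{eq:chain}) and (\ref{eq:cross}). The two claims for $l-1$ give the first claim for $l$. For the second, put $g=D_i^{l-1}m_i$. Both $g$ and $D_jg$ lie in $A_l$, so $D_jD_ig=D_iD_jg+[D_j,D_i]g$ lies in $A_{l+1}$. It follows that $J_N\subset A_N$, and $A_N$ has transcendence degree at most $2\trdeg(F'/\Qb)+qN$.

(ii) Put $M'=MF_1'\cdots F_k'$. An element of $\Der(M'/M)$ annihilates $\Tay M$. On $F_i'$ it acts as an $M'$-linear combination of elements of $\Der(F_i'/F_i)$. So $J_N(M'/M)$ lies in the field generated by $M'$, $\Tay M$ and the $J_N(F_i'/F_i)$.

(iii) A transcendence basis $x$ of $F'/F$ remains independent over $M$. Each $\partial/\partial x_j$ therefore extends to an element of $\Der(M'/M)$, and $J_N(F'/F)\subset J_N(M'/M)$.
\end{proof}

A closed form may use auxiliary functions unrelated to the geodesic. The next lemma removes them. Its proof is the canonical base argument of model theory \cite{Pil}, written in algebraic terms.

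\begin{Lem}\label{lem:descent}
Let $F\subset K$ be differential fields. If $K$ is reducible and transcendental over $F$, there is a differential field $F'\subset K$ that is thin and transcendental over $F$.
\end{Lem}

\begin{proof}
Let $K\subset L_s$, where $\Qb=L_0\subset\dots\subset L_s$ has thin steps. Let $j$ be the largest index for which $FL_j$ and $K$ are independent over $F$. Then $j<s$. Write $FL_{j+1}=F(y)$ for a finite tuple $y$. After adding to $y$ the inverse of a common denominator, we may assume that the ring $F[y]$ is closed under $\delta$.

Choose a set $\mathcal B$ of monomials whose values at $y$ form a $K$-basis of $K[y]$. Every monomial $g$ has an expansion
\begin{equation}\label{eq:expand}
g(y)=\sum_{h\in\mathcal B}c_{gh}\,h(y),\qquad c_{gh}\in K .
\end{equation}
Let $F'\subset K$ be generated over $F$ by all the $c_{gh}$. Every element of $F'[y]$ has its coordinates in $F'$. Differentiating (\ref{eq:expand}) gives $\sum_h(\delta c_{gh})h(y)\in F'[y]$, so $F'$ is closed under $\delta$. Moreover, $F'[y]$ and $K$ are linearly disjoint over $F'$. Hence
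\[
\trdeg(F'(y)/F')=\trdeg(K(y)/K)<\trdeg(F(y)/F),
\]
and $F'$ is transcendental over $F$.

As a subfield of $K$, the field $F'$ is finitely generated. So finitely many expansions (\ref{eq:expand}) suffice to generate it, and they involve a finite set $\mathcal B_0\subset\mathcal B$. We construct copies $y^1,\dots,y^k$ of $y$, independent over $K$, such that the matrix $(h(y^i))_{i,\,h\in\mathcal B_0}$ has trivial kernel.

Suppose that the differential field $K^i=K(y^1,\dots,y^i)$ has been constructed, and that $\gamma\neq0$ is in the kernel of the first $i$ rows. The ring $K^i\otimes_KK[y]$ is reduced, since the characteristic is zero. Its nonzero element $\sum_h\gamma_h\otimes h(y)$ thus lies outside some minimal prime. In characteristic zero a minimal prime is stable under $\delta$. Let $K^{i+1}$ be the fraction field of the quotient, and let $y^{i+1}$ be the image of $y$. Then $K(y^{i+1})\cong K(y)$ as differential fields, this copy is independent of $K^i$ over $K$, and the kernel has become smaller. The process therefore stops with the required copies.

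By Cramer's rule, $F'\subset M':=F(y^1,\dots,y^k)$. Let $M^i\subset F(y^i)$ be the copy of $FL_j$, and put $M=M^1\cdots M^k$. The extension $M\subset M'$ is thin by Lemma \ref{lem:thin}(ii). Furthermore,
\[
\trdeg(KM/K)=k\trdeg(KL_j/K)=k\trdeg(FL_j/F)\ge\trdeg(M/F).
\]
So $M$ and $K$ are independent over $F$, and Lemma \ref{lem:thin}(iii) applies.
\end{proof}

\subsection{Degenerations}

Let $\E$ be a smooth irreducible variety over $\Qb$. Let $\varepsilon$ be a regular function on it whose zero set $\E_0$ is irreducible, with $d\varepsilon\neq0$ on $\E_0$. For a subfield $F\ni\varepsilon$ of the function field $\Qb(\E)$, let $\bar F\subset\Qb(\E_0)$ be its {\it residue field}. This consists of the restrictions $\bar f$ of those $f\in F$ that have no pole along $\E_0$. The following is a form of Ziglin's lemma \cite{Zig}.

\begin{Lem}\label{lem:coord}
Let $\Qb(\varepsilon)\subset F\subset F'\subset\Qb(\E)$. There are tuples $c,x,y$ such that $(\varepsilon,c)$, $(\varepsilon,c,x)$, $(\varepsilon,c,x,y)$ are transcendence bases of $F$, $F'$, $\Qb(\E)$, and $\bar c$, $(\bar c,\bar x)$, $(\bar c,\bar x,\bar y)$ are transcendence bases of their residue fields. In particular, $(\varepsilon,c,x,y)$ are local coordinates on $\E$ at every point of a dense Zariski open subset of $\E_0$.
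\end{Lem}

\begin{proof}
In an extension of valued fields, elements with algebraically independent residues are algebraically independent. So in each of the three extensions, the transcendence degree of the residue fields is at most that of the fields. Both triples of degrees sum to $\dim\E_0$, so equality holds each time. Now lift transcendence bases of the residue fields.
\end{proof}

\begin{Lem}\label{lem:special}
Let $\delta$ be a regular vector field on a smooth irreducible variety $E$, tangent to an irreducible subvariety $E'$, all defined over $\Qb$. If $\Qb(E)$ is reducible, then so is $\Qb(E')$.
\end{Lem}

\begin{proof}
After shrinking $E$, we have $E'=g^{-1}(0)$ for a submersion $g:E\to\C^k$, and $\delta g=Ag$ for a regular matrix $A$. Put
\[
\E=\{(z,w,\varepsilon)\in E\times\C^k\times\C:\ g(z)=\varepsilon w\},\qquad \delta w=Aw,\quad\delta\varepsilon=0 .
\]
This variety is smooth and irreducible, $\delta$ is a regular vector field on it, and $\E_0=E'\times\C^k$. Its function field $\Qb(E)(\varepsilon)$ is reducible. Repeated use of Lemma \ref{lem:descent} gives a chain of thin extensions from $\Qb(\varepsilon)$ to $\Qb(\E)$, the last of which may be algebraic.

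The residue fields of this chain are closed under $\delta$. In the coordinates of Lemma \ref{lem:coord}, the tuple (\ref{eq:jet}) of each step restricts at $\varepsilon=0$ to the corresponding tuple of the residue fields. The restricted tuple still lies on $\mathcal V_N$. So the residue fields form a tower of thin extensions from $\Qb$ to $\Qb(\E_0)$, and this last field contains $\Qb(E')$.
\end{proof}

\section{Proof of the analysis for matrices (Theorem \ref{thm:mat})}

Part (i) was shown in Section \ref{sec:geo}. Throughout this section, $2\le r<\min(m,n)$.

\subsection{The limit of large singular values}

Introduce a constant $\varepsilon$, and write
\begin{equation}\label{eq:block}
X=\begin{bmatrix}W+\varepsilon G&Y\\ Z&\Sigma/\varepsilon\end{bmatrix}
=\begin{bmatrix}I&\varepsilon Y\Sigma^{-1}\\0&I\end{bmatrix}
\begin{bmatrix}W&0\\0&\Sigma/\varepsilon\end{bmatrix}
\begin{bmatrix}I&0\\ \varepsilon\Sigma^{-1}Z&I\end{bmatrix},
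\qquad G=Y\Sigma^{-1}Z .
\end{equation}
Here $\Sigma$ is invertible of order $r-1$, and $W$ has rank one and size at least $2\times2$. In the symmetric case, $Z=Y^\top$ and $W,\Sigma$ are symmetric. With $\Lambda=\ddot W+\varepsilon\ddot G$, equation (\ref{eq:geo}) says that $\Lambda$ is normal to the rank-one manifold at $W$, and that
\begin{equation}\label{eq:system}
\ddot Y=-\varepsilon\Lambda Z^\top\Sigma^{-\top},\qquad
\ddot Z=-\varepsilon\Sigma^{-\top}Y^\top\Lambda,\qquad
\ddot\Sigma=\varepsilon^3\,\Sigma^{-\top}Y^\top\Lambda Z^\top\Sigma^{-\top}.
\end{equation}

We now allow complex values, and extend all inner products bilinearly. Let $\E_0$ be the tangent bundle of the variety of quadruples $(W,Y,Z,\Sigma)$ with $\operatorname{rank}W=1$, $\langle W,W\rangle\neq0$ and $\det\Sigma\neq0$. The equations above are linear in the accelerations, and they determine them uniquely at $\varepsilon=0$. Together with $\delta\varepsilon=0$, they define a vector field $\delta$ over $\mathbb Q$. It is regular on a Zariski open set $\E\subset\E_0\times\C$ containing $\E_0\times\{0\}$.

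At $\varepsilon=0$, the block $W$ is a rank-one geodesic, and $Y,Z,\Sigma$ are affine in $t$. The substitution (\ref{eq:block}) is birational, so
\[
\Qb(\E)=K(\varepsilon),\qquad K:=\Qb(X,\dot X),
\]
where $K$ is the function field of the complexified $T\M$, with the geodesic flow as derivation.

Let $\Phi_t$ be the flow of $\delta$. For a path $\gamma$ in the complex $t$-plane starting at $0$, let $\Phi_\gamma$ be its continuation along $\gamma$. This map is holomorphic on the open subset of $\E$ where it exists. Concatenating loops composes these maps.

On $\E_0$, we treat $(\Sigma,\dot\Sigma)$ as parameters. The other variables carry the Poisson bracket of the Lagrangian
\[
\mathcal L_0=\tfrac12\big(\langle\dot W,\dot W\rangle+\langle\dot Y,\dot Y\rangle+\langle\dot Z,\dot Z\rangle\big).
\]
The Hamiltonian field of a function $H$ is $f\mapsto\{f,H\}$.

\subsection{Essential propositions}

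\begin{Prop}[Monodromy]\label{prop:mono}
There are a ball $\U\subset\E_0$, loops $\gamma_0,\gamma_1,\dots$, and nowhere vanishing holomorphic functions $\kappa,\alpha,\beta$ on $\U$ with the following properties.
\begin{enumerate}
\item[(i)] Each $\Phi_{\gamma_k}$ is defined near $\U\times\{0\}$, and $\Phi_{\gamma_k}=\mathrm{id}+\varepsilon V_k+O(\varepsilon^2)$ for a vector field $V_k$ on $\U$.
\item[(ii)] $\{\kappa,\alpha\}=\{\kappa,\beta\}=0$ and $\{\alpha,\beta\}=\alpha/\kappa$.
\item[(iii)] Let $\mathfrak h$ be the complex Lie algebra generated by the $V_k$. For integers $a\ge1$ and $b\ge0$, let $V_{ab}$ be the Hamiltonian field of $\kappa\alpha^a\beta^b$. At any point of $\U$, and to any prescribed order, $V_{ab}$ agrees with an element of $\mathfrak h$.
\item[(iv)] No entry of $W(0)$ Poisson commutes with all of $\kappa,\alpha,\beta$. Neither does $\langle W(0),W(0)\rangle$.
\end{enumerate}
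\end{Prop}

\begin{proof}
{\it The loops.} Choose a general real point of $\E_0$ at which $\det\Sigma(t)$ has a simple real root $\tau$. Necessarily $\tau\ne0$. We require $\ell_1>0$, and $\ell_1<\ell_2$ in the general case. Let $\U$ be a small ball around this point.

Let $\sigma$ be a loop based at $0$ that winds once around the root of $\lambda(t)^2$ in the upper half-plane. Let $\rho$ be a loop that runs close to the real segment from $0$ to $\tau$, circles $\tau$ once, and returns by the same way. Both loops avoid all roots of $\lambda^2\det\Sigma$. The loop $\gamma_k$ follows $\sigma^k$, then $\rho$, then $\sigma^{-k}$.

At $\varepsilon=0$ the solution is holomorphic at $\tau$, so it closes up along $\gamma_k$. This proves (i). The residue of $\ell/\lambda^2$ at the upper root is $1/(2\ii)$. By (\ref{eq:one}), continuation along $\sigma^k$ therefore changes $W$ into the branch $W_k$ given by
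\begin{equation}\label{eq:branch}
\lambda\mapsto(-1)^k\lambda,\qquad\vartheta\mapsto\vartheta+k\pi .
\end{equation}

{\it The first-order term.} By (\ref{eq:system}), $\Sigma$ is affine in $t$ up to $O(\varepsilon^3)$, so $V_k$ does not move $(\Sigma,\dot\Sigma)$. To first order, the other variables solve the Euler--Lagrange equations of
\[
\mathcal L_\varepsilon=\mathcal L_0+\varepsilon\langle\dot W,\dot G\rangle ,
\]
with $\Sigma(t)$ a given affine function.

We use the classical Poincar\'e--Melnikov computation. Let $\Theta_\varepsilon$ be the canonical one-form of $\mathcal L_\varepsilon$ at time $0$. Let $h_\varepsilon$ be the return map of this Lagrangian system along $\gamma_k$, and let $S_\varepsilon$ be the action along $\gamma_k$. The first variation formula gives $h_\varepsilon^*\Theta_\varepsilon-\Theta_\varepsilon=dS_\varepsilon$, and also
\[
\partial_\varepsilon S_\varepsilon|_{\varepsilon=0}=\Theta_0(V_k)+\oint_{\gamma_k}\langle\dot W,\dot G\rangle\,dt .
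\]
Differentiate the former identity at $\varepsilon=0$, where $h_0=\mathrm{id}$. Cartan's formula gives
\[
\iota_{V_k}d\Theta_0=d\oint_{\gamma_k}\langle\dot W,\dot G\rangle\,dt .
\]
The outgoing and returning parts of this integral cancel, leaving the circle around $\tau$.

The residue of $\Sigma^{-1}$ at $\tau$ has rank one. So $G$ has a simple pole with residue $pq^\top$, where $p$ is linear in $Y(\tau)$ and $q$ is linear in $Z(\tau)$, with coefficients depending only on the parameters. In the symmetric case we take $q=p$. Integration by parts shows that the integral equals $-2\pi\ii H_k$, where
\begin{equation}\label{eq:Hk}
H_k=p^\top\ddot W_k(\tau)\,q .
\end{equation}
Thus $V_k$ is a nonzero constant multiple of the Hamiltonian field of $H_k$.

The flow of $\mathcal L_0$ is symplectic, so we may compute brackets using the variables at time $\tau$. From now on $\lambda,u,v,\mu,\nu$ denote these variables. The functions $\lambda,p,q$ commute with one another and with all functions of $u,\mu,v,\nu$. The Hamiltonian flow of $\ell_1$ turns $u$ at unit speed along its great circle. Hence
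\[
e_\pm:=\langle p,\mu\pm\ii\ell_1u\rangle\qquad\text{satisfy}\qquad\{e_\pm,\ell_1\}=\pm\ii e_\pm ,
\]
and turning through an angle $\phi$ multiplies $e_\pm$ by $e^{\pm\ii\phi}$.

Fix $z_0\in\U$. Call a function {\it attainable} if its Hamiltonian field agrees at $z_0$, to any prescribed order, with an element of $\mathfrak h$. The attainable functions form a Lie algebra. In each of the two cases we now define $\kappa,\alpha,\beta$, verify (ii), and show that $\kappa\alpha\beta^b$ is attainable for all $b\ge0$.

{\it The general case.} Put $f_\pm=\langle q,\nu\pm\ii\ell_2v\rangle$. Equations (\ref{eq:one}), (\ref{eq:branch}) and (\ref{eq:Hk}) give
\[
H_k=\frac{(-1)^k}{2\lambda^3}\sum_{s,s'=\pm}e_sf_{s'}\,e^{\ii k\theta_{ss'}},\qquad
\theta_{ss'}=\pi\,\frac{s\ell_1+s'\ell_2}{\ell}.
\]
The four numbers $\zeta_{ss'}=-e^{\ii\theta_{ss'}(z_0)}$ are distinct. Indeed, this holds when $0<\ell_1<\ell_2$, and $\U$ is small. Expand the exponentials in powers of $\theta_{ss'}-\theta_{ss'}(z_0)$. The sequences $k\mapsto k^l\zeta_{ss'}^k$ are linearly independent. So, to any prescribed order at $z_0$, each function
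\[
P\,(\theta_{++}-\theta_{++}(z_0))^l,\qquad P:=\lambda^{-3}e_+f_+,\quad l\ge0,
\]
is a linear combination of the $H_k$. Define
\[
\kappa=\ell_2-\ell_1,\qquad\alpha=P/\kappa,\qquad\beta=-\ii\ell_2/\kappa .
\]
Since $\{P,\ell_1\}=\{P,\ell_2\}=\ii P$, property (ii) holds. Both $\beta$ and $\theta_{++}$ are functions of $\ell_1/\ell_2$, and the derivative of $\theta_{++}$ vanishes only at $\ell_1=\ell_2$. So $\beta$ is a power series in $\theta_{++}-\theta_{++}(z_0)$. Hence $P\beta^b=\kappa\alpha\beta^b$ is attainable.

{\it The symmetric case.} Here
\[
H_k=\frac{(-1)^k}{8\lambda^3}\big(e^{\ii k\pi/\sqrt2}e_++e^{-\ii k\pi/\sqrt2}e_-\big)^2 .
\]
The numbers $1$ and $e^{\pm\ii\sqrt2\pi}$ are distinct. So $P=\lambda^{-3}e_+^2$ and $P_0=\lambda^{-3}e_+e_-$ are linear combinations of $H_0,H_1,H_2$. On the cotangent bundle of the sphere,
\[
\{\langle p,u\rangle,\langle p,\mu\rangle\}=\langle p,p\rangle-\langle p,u\rangle^2,\qquad
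\{\langle p,\mu\rangle,\ell_1\}=-\ell_1\langle p,u\rangle .
\]
These give $\{e_+,e_-\}=2\ii\ell_1\langle p,p\rangle$. Define
\[
\kappa=\lambda^3/\langle p,p\rangle,\qquad\alpha=P/\kappa,\qquad\beta=\ell_1/(2\ii\kappa).
\]
Since $\{P,\ell_1\}=2\ii P$, property (ii) holds. We also have $\{P,P_0\}=-8\beta P$ and $\{\beta,P_0\}=0$. Repeated brackets with $P_0$ show that $P\beta^b=\kappa\alpha\beta^b$ is attainable.

{\it Conclusion.} In both cases $\kappa,\alpha,\beta$ are nonzero at the general center of $\U$, and hence on $\U$. By (ii),
\[
\{\kappa\alpha^a,\ \kappa\alpha\beta^{b+1}\}=a(b+1)\,\kappa\alpha^{a+1}\beta^b .
\]
Induction on $a$ proves (iii).

For (iv), note that $\ell_1$ is a function of $\kappa$ and $\beta$. It is conserved by $\mathcal L_0$, so its Hamiltonian flow turns $u$ at time $0$ as well. No entry of $W(0)$ is invariant under this flow. Finally, (\ref{eq:one}) gives
\[
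\langle W(0),W(0)\rangle=\lambda^2-2\tau\lambda\dot\lambda+\tau^2(\dot\lambda^2+\ell^2/\lambda^2).
\]
The bracket of this function with $\alpha$ is affine in the momentum $\dot\lambda$, with slope $-2\tau^2\,\partial\alpha/\partial\lambda\neq0$.
\end{proof}

Call a subfield $F\ni\varepsilon$ of $\Qb(\E)$ {\it inert} if every element of its residue field $\bar F$ Poisson commutes with $\kappa,\alpha,\beta$ on $\U$.

\begin{Prop}\label{prop:inert}
Every reducible differential subfield $K_1\ni\varepsilon$ of $\Qb(\E)$ is inert.
\end{Prop}

\begin{proof}
Suppose that $K_1$ is not inert. The field $\Qb(\varepsilon)$ is inert, so we can choose an inert differential subfield $F\subset K_1$ of largest transcendence degree. Algebraic extensions of inert fields are inert. Hence $K_1$ is transcendental over $F$. Lemma \ref{lem:descent} provides a thin transcendental extension $F\subset F'$ inside $K_1$, and $F'$ is not inert.

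Take $c,x,y$ from Lemma \ref{lem:coord}, and a point $z_0\in\U$ at which $(\varepsilon,c,x,y)$ are local coordinates. We use the same letters for their restrictions to $\E_0$. We shall show that the variety $\mathcal V_N$ of the extension $F\subset F'$ has dimension at least $(N+1)(N+2)/2$, which contradicts thinness.

{\it Step 1: identities that survive continuation.} We have $\Tay F'\subset F'[[t]]$, and (\ref{eq:jet}) lies on $\mathcal V_N$. So, for small $t$,
\begin{equation}\label{eq:persist}
\partial_y\big((c,x)\circ\Phi_t\big)=0,\qquad
\big(\partial_x^I(x\circ\Phi_t)\big)_{|I|\le N}\in\mathcal V_N .
\end{equation}
These are polynomial identities between meromorphic functions of $t$ and the initial point. By analytic continuation, they hold with any $\Phi_\gamma$ in place of $\Phi_t$.

{\it Step 2: $\alpha$ and $\beta$ do not depend on $y$.} The term of order $\varepsilon$ in the first identity gives $\partial_y(V_kc)=\partial_y(V_kx)=0$. The vector fields with this property form a Lie algebra. By Proposition \ref{prop:mono}(iii), $\partial_y(V_{ab}x)$ vanishes to every order at $z_0$, and hence identically.

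Since $F$ is inert and $F'$ is not, some coordinate $x_j$ fails to commute with one of $\kappa,\alpha,\beta$. We have $V_{ab}x_j=\alpha^a\beta^bQ(a,b)$, where
\[
Q(a,b)=\{x_j,\kappa\}+a\,\frac\kappa\alpha\{x_j,\alpha\}+b\,\frac\kappa\beta\{x_j,\beta\}
\]
is a nonzero polynomial in $(a,b)$ with holomorphic coefficients. For each $D=\partial/\partial y_i$ we obtain
\[
\Big(a\,\frac{D\alpha}{\alpha}+b\,\frac{D\beta}{\beta}\Big)Q(a,b)+DQ(a,b)=0\qquad(a\ge1,\ b\ge0).
\]
The degree of $DQ$ in $(a,b)$ is at most that of $Q$. Therefore $D\alpha=D\beta=0$.

{\it Step 3: the jets of $\mathfrak h$ grow quadratically.} For a vector field $V$, put
\[
j_N(V)=\big(\partial_x^I(Vx)(z_0)\big)_{|I|\le N}.
\]
The vector space $j_N(\mathfrak h)$ contains every $j_N(V_{ab})$. Since $F$ is inert, $V_{ab}c=0$. Proposition \ref{prop:mono}(ii) gives
\[
V_{ab}\alpha=b\,\alpha^{a+1}\beta^{b-1},\qquad V_{ab}\beta=-a\,\alpha^a\beta^b .
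\]
In particular, $V_{10}$ and $V_{11}$ move $(\alpha,\beta)$ in independent directions while fixing $c$. By Step 2, the matrix $\partial(\alpha,\beta)/\partial x$ has rank two at $z_0$. As $\alpha(z_0)\ne0$, the $N$-jets in $x$ of the functions $\alpha^a\beta^b$ span a space of dimension $(N+1)(N+2)/2$.

Step 2 also gives $V_{ab}\beta=\sum_j(\partial\beta/\partial x_j)\,V_{ab}x_j$. So the $N$-jet in $x$ of $V_{ab}\beta$ is a fixed linear function of $j_N(V_{ab})$. Consequently,
\begin{equation}\label{eq:quad}
d:=\dim j_N(\mathfrak h)\ge(N+1)(N+2)/2 .
\end{equation}

{\it Step 4: $\dim\mathcal V_N\ge d$.} Choose iterated brackets $U_1,\dots,U_d$ of the $V_k$ whose images under $j_N$ are linearly independent. The corresponding iterated commutators of the loops $\gamma_k$, reversed if necessary, have continuation maps
\[
h_i=\mathrm{id}+\varepsilon^{l_i}U_i+O(\varepsilon^{l_i+1})
\]
near $(z_0,0)$, where $l_i$ is the length of the bracket. Fix small $s_1,\dots,s_d\ge0$. For small $\varepsilon>0$, put $k_i=\lfloor s_i\varepsilon^{-l_i}\rfloor$. The convergence of Euler's method gives, as $\varepsilon\downarrow0$,
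\[
h_1^{k_1}\circ\dots\circ h_d^{k_d}\ \longrightarrow\ g_s:=\exp(s_1U_1)\circ\dots\circ\exp(s_dU_d),
\]
uniformly on a fixed ball around $z_0$ in the coordinates $(c,x,y)$. The derivatives converge too, by Cauchy's estimates.

Each map on the left is a continuation $\Phi_\gamma$, so it satisfies (\ref{eq:persist}). Since $\mathcal V_N$ is closed, the holomorphic map
\[
s\mapsto\big(\partial_x^I(x\circ g_s)(z_0)\big)_{|I|\le N}
\]
takes values in $\mathcal V_N$ for small nonnegative $s$, and hence for all small complex $s$. Its partial derivatives at $s=0$ are the $j_N(U_i)$, so it has rank $d$. Thus $\dim\mathcal V_N\ge d$. By (\ref{eq:quad}), this contradicts $\dim\mathcal V_N=O(N)$.
\end{proof}

\subsection{Main proof of Theorem \ref{thm:mat}}

\begin{proof}
By Assumption \ref{as:gen}, a polynomial over $\Qb$ that vanishes at $(X_0,\xi)$ vanishes on $T\M$. So evaluation along the geodesic embeds the differential field $K$ into the meromorphic functions of $t$. By analyticity, this holds near every point of the interval of existence.

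Suppose that $\varphi\in K$ has a closed form along the geodesic. By Lemma \ref{lem:thin}(i), the differential subfield generated by $\varphi$ is reducible. It stays reducible when the constant $\varepsilon$ is adjoined. Proposition \ref{prop:inert} then shows that $\bar\varphi$, if it is defined, commutes with $\kappa,\alpha,\beta$.

For $\varphi=X_{ij}$ with $i,j\le2$, (\ref{eq:block}) gives $\bar\varphi=W_{ij}$. This contradicts Proposition \ref{prop:mono}(iv). Permuting rows and columns, simultaneously in the symmetric case, covers every entry.

Next let $s_j$ be the $j$-th elementary symmetric function of the squared singular values of $X$, and take $\varphi=s_r/s_{r-1}\in K$. For real data, the outer factors in (\ref{eq:block}) tend to the identity as $\varepsilon\to0$. So $r-1$ singular values tend to infinity and the last tends to $\|W\|$. Hence $\bar\varphi=\langle W,W\rangle$. By Proposition \ref{prop:mono}(iv) again, $\varphi$ has no closed form, and neither does the list of singular values.

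Finally, parallel translation carries $\xi$ to $\dot X(t)$. A closed form for it would give one for $X(t)$ by integration.
\end{proof}

\section{Proof of the analysis for tensors (Theorem \ref{thm:ten})}

\begin{proof}
The manifold is open in that of its reduced format, so we may assume that the format is reduced. If every edge has rank one, $\M$ consists of the nonzero rank-one tensors $\lambda\bigotimes_vu_v$. Its metric is $d\lambda^2+\lambda^2\sum_v|du_v|^2$. The formulas of Section \ref{sec:geo} for $\lambda$ and $\vartheta$ apply, with one great circle for each factor; see also \cite{SVV}.

Otherwise some edge $e=\{v,v'\}$ satisfies $2\le r_e<\min(m_e,m_e')$. Choose $A\in\M$ with rational entries. For each edge $f\neq e$, let $U_f$ be the $r_f$-dimensional column space of $A$ on the side of $f$ away from $e$. Put
\[
S_1=\R^{n_v}\otimes\bigotimes_{f\ni v,\ f\ne e}U_f,\qquad
S_2=\R^{n_{v'}}\otimes\bigotimes_{f\ni v',\ f\ne e}U_f,\qquad S=S_1\otimes S_2 .
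\]
Then $A\in S$. Orthonormal bases with algebraic entries identify $S$ isometrically with $\R^{m_e\times m_e'}$.

The spaces $U_f$ are nested along each branch, so every tensor in $S$ has rank at most $r_f$ at each edge $f\neq e$. Rank is lower semicontinuous. Hence, near $A$, the set $\mathcal N=\M\cap S$ is the manifold of $m_e\times m_e'$ matrices of rank $r_e$.

The orthogonal projection $\Pi$ onto $S$ is the tensor product of the projections onto $S_1$ and $S_2$, so it does not increase the rank at $e$. It therefore maps a neighborhood of $A$ in $\M$ into $\mathcal N$. Thus $\Pi(T_X\M)\subset T_X\mathcal N$ for $X\in\mathcal N$ near $A$. It follows that a vector of $S$ normal to $\mathcal N$ is also normal to $\M$. So the geodesics of $\mathcal N$ near $A$ are geodesics of $\M$.

Let $E$ be the complexified tangent bundle of $\M$, restricted to the points where the metric is nondegenerate. These include all real points. The geodesic vector field is regular on $E$. We have just shown that it is tangent to the Zariski closure $E'$ in $E$ of this piece of $T\mathcal N$. Moreover, $\Qb(E')$ is the differential field $K$ for $m_e\times m_e'$ matrices of rank $r_e$.

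If a geodesic of $\M$ satisfying Assumption \ref{as:gen} had a closed form, then $\Qb(E)$ would be reducible. By Lemma \ref{lem:special}, so would $K$, and hence $K(\varepsilon)$. This contradicts Propositions \ref{prop:inert} and \ref{prop:mono}(iv).
\end{proof}

\section{Proof of the analysis along lines (Theorem \ref{thm:line})}

We use two classical facts. First, if all solutions of a linear system over $\C(t)$ are Liouvillian, then its differential Galois group has a solvable identity component; this group contains the monodromy group \cite{PS}. Second, a proper algebraic subgroup of $SO(3,\C)\cong PSL(2,\C)$ lies in a Borel subgroup, or lies in the normalizer of a torus, or is isomorphic to $A_4$, $S_4$ or $A_5$ \cite{Kov}. In each case the $60$-th powers of its elements generate a group whose commutator subgroup is abelian.

\begin{proof}
For a small $\eta>0$, consider the line
\[
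X(t)=\begin{bmatrix}t-1&0&0&0\\0&t-2&0&0\\0&0&t-3&0\\ \eta&\eta&\eta&0\end{bmatrix}\oplus I_{r-3}\oplus0 .
\]
It has rank $r$ for every real $t$. Put $g(t)=\big((t-1)^{-1},(t-2)^{-1},(t-3)^{-1}\big)^\top$. The column space of the first block is the orthogonal complement of $(\eta g,-1)$.

Consider tangent fields supported in the fourth column of that block, where they have the form $z=(y,\eta g^\top y)$ with $y\in\R^3$. Such a field is parallel if and only if $\dot z$ is a multiple of $(\eta g,-1)$, that is,
\[
(I+\eta^2gg^\top)\,\dot y=-\eta^2g\dot g^\top y .
\]
This system preserves the quadratic form $y^\top(I+\eta^2gg^\top)y$. Take fixed loops based at $0$ that enclose $t=j$ and no other pole of $g$, for $j=1,2$. Their monodromies are
\[
M_j=I-2\pi\ii\eta^2R_j+O(\eta^4),\qquad R_j=\operatorname{Res}_{t=j}\,g\dot g^\top .
\]
For small $\eta$ they lie in the special orthogonal group of the form at $t=0$. A direct computation gives
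\[
R_1=\begin{bmatrix}0&-1&-\frac14\\1&0&0\\ \frac14&0&0\end{bmatrix},\qquad
R_2=\begin{bmatrix}0&1&0\\-1&0&-1\\0&1&0\end{bmatrix}.
\]
These are linearly independent elements of $\mathfrak{so}(3,\R)$, whose bracket is the cross product. Hence
\[
\big[[R_1,R_2],[R_1,[R_1,R_2]]\big]\neq0 .
\]
Up to a nonzero constant, this is the coefficient of $\eta^{10}$ in the corresponding group commutator of $M_1^{60}$ and $M_2^{60}$. For small $\eta>0$ that commutator is therefore not the identity. By the second fact, $M_1$ and $M_2$ generate a Zariski dense subgroup of $SO(3,\C)$. By the first, the system has a solution that is not Liouvillian.
\end{proof}

\end{document}
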